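# How Much Memory Does a Quantile Policy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for static Value-at-Risk (VaR) carry a running risk level through the episode, whereas practical algorithms keep a few quantile levels or none. We determine the cost of this restriction. A policy with $m$ memory states is asked to reach the best $\alpha$-quantile attainable in $T$ steps, and its loss is the increase in risk level that it needs. Rounding the level to a grid loses at most about $\alpha T/m$. We prove that this is optimal among all policies, up to logarithmic factors, and that $T^{1-\eta}$ states leave a loss that does not vanish as $T$ grows. For polynomially bounded integer rewards, we give a new controller that loses only about $\alpha\sqrt T/m$, and a matching lower bound. Finally, as $\alpha\to0$, the best level that can be guaranteed is $\alpha^{m/(m+T-1)+o(1)}$. For Markovian policies it is $\alpha^{1/T+o(1)}$.

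## 1 Introduction

Risk-averse reinforcement learning (RL) evaluates a policy by the lower tail of its return. Once the objective is a static tail measure, the current state no longer suffices for choosing an action, because the right amount of caution depends on the rewards already collected. For VaR, this dependence can be summarized by one number, a risk level that is updated after each transition (Li et al., 2022; Hau et al., 2023; 2025).

Algorithms store this number coarsely or discard it. Hau et al. (2025) place it on a grid. Policy gradient methods usually work with Markovian policies (Tamar et al., 2015; Jiang et al., 2022). Luo and Delage (2026) combine the two approaches. They track ten quantile levels during training, in episodes of up to 500 steps, and deploy a Markovian policy. Their justification assumes that some Markovian policy is VaR-optimal. Without that assumption, how much of the tracked level has to be kept? Could another summary of the history be much smaller?

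This work answers both questions in the worst case. The lower bounds hold for every way of using a finite memory, and hence for every learning algorithm that outputs such a policy.

We first show that with arbitrary rewards the memory must grow almost linearly with the horizon, so level tracking is essentially optimal. We then show that with rewards of bounded precision the correct order is the square root of the horizon. The controller that attains it sets aside a reserve and uses it to round in both directions. Lastly, we find the exact tradeoff between memory and horizon for rare events. To our knowledge, these are the first matching upper and lower bounds on the memory of near-optimal VaR policies.

## 2 Background

### 2.1 Quantile and VaR

For a random return $G$ and a risk level $\alpha$, let
$$\mathrm{VaR}_\alpha[G]:=\sup\{z: P[G<z]\le\alpha\}.$$
Thus $\mathrm{VaR}_\alpha[G]\ge z$ exactly when $P[G<z]\le\alpha$. We call $z$ the *target* and the event $G<z$ a *failure*. Throughout, $0<\alpha\le1/2$ and $T\ge3$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

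### 2.2 VaR Optimization in RL

A Markov decision process (MDP) has finite state and action sets, a fixed initial state $s_1$, and steps $t=1,\dots,T$. The pair $(r_t,s_{t+1})$ has a finitely supported law determined by $(t,s_t,a_t)$. The return is $G=\sum_t r_t$, and a discount factor can be absorbed into the rewards. An episode *ends* by entering an absorbing state with zero rewards.

The *surplus* is the reward collected so far minus the target. Let $f_t(s,x)$ be the least failure probability of a history-dependent policy from step $t$, state $s$ and surplus $x$. Backward induction gives (Wu and Lin, 1999)
$$f_{T+1}(s,x)=\mathbb I\{x<0\},\qquad f_t(s,x)=\min_a \mathbb E\big[f_{t+1}(s',x+r)\mid t,s,a\big].\tag{1}$$
Each $f_t(s,\cdot)$ is a right-continuous step function that decreases from $1$ to $0$. We set $f_t(s,-\infty)=1$. The value of $f_t$ along the trajectory is the tracked risk level.

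### 2.3 Policies with Finite Memory

An *$m$-state controller* has a memory $\mu_t\in\{1,\dots,m\}$. It chooses $a_t$ from $(t,s_t,\mu_t)$, and $\mu_{t+1}$ from $(t,s_t,\mu_t,a_t,r_t,s_{t+1})$. Both choices may be randomized. Markovian policies are the case $m=1$, and tracking $I$ quantile levels is a case of $m=I$. Fixing the random seed of every step shows that, for a given target, some deterministic controller is optimal in this class.

Define the worst-case *loss*
$$\mathcal L(T,m,\alpha):=\sup\ \min_{\pi\text{ with }m\text{ states}}P^\pi[G<z]\ -\ \alpha ,$$
where the supremum is over all MDPs of horizon $T$ and all targets with $f_1(s_1,-z)\le\alpha$. Equivalently, $\alpha+\mathcal L$ is the smallest level at which an $m$-state controller can always match the optimal $\mathrm{VaR}_\alpha$. We write $\mathcal L_R$ when rewards are restricted to integers in $[-R,R]$.

The baseline is to round the tracked level. Put $\bar f_t=f_t+\alpha$. Given $\delta\in(0,1]$ and $(t,s)$, a *cell* is a maximal interval of surpluses on which $\lfloor\log_{1+\delta}(\bar f_t(s,x)/\alpha)\rfloor$ is constant. There are at most $3\ln(2/\alpha)/\delta$ cells. The next bound applies the geometric rounding used in approximation schemes (Halman et al., 2009; Gopalan et al., 2011) to the tracking policy of Hau et al. (2025). We do not claim it as new.

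**Proposition 2.1.** *If $m\ge3T\ln(2/\alpha)$, then $\mathcal L(T,m,\alpha)\le 12\,\alpha\ln(2/\alpha)\,T/m$.*

*Proof.* Take $\delta=3\ln(2/\alpha)/m\le 1/T$. Keep a virtual surplus $\hat x$, initially $-z$, and play the action that is optimal for it in Eq. 1. After each step, add the reward and round down to the left endpoint of the cell, possibly $-\infty$. The true surplus is never below $\hat x$, and each rounding multiplies $\bar f$ by at most $1+\delta$. Hence $P[G<z]+\alpha\le2\alpha e^{\delta T}\le2\alpha+4\alpha\delta T$. ∎

**Limitations of existing bounds.** This argument charges every step for its rounding, and does not show that the charge is unavoidable. Other work on memory concerns exact percentile constraints (Randour et al., 2017), the size of a step counter (Chatterjee and Ibsen-Jensen, 2012), or expected return under partial observation (Kutay et al., 2026). The closest lower bound is that of Braverman et al. (2020): computing the majority of $T$ random bits with high constant accuracy needs $\Omega(\log T)$ bits. That bound does not identify the power of $T$ in the number of states.

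## 3 The Memory Cost of VaR Optimization

### 3.1 Level Tracking Is Optimal for Arbitrary Rewards

**Theorem 3.1.** *For every $m\ge1$,*
$$\mathcal L(T,m,\alpha)\ \ge\ \frac{c\,\alpha}{\log^5(4m)}\,\min\Big\{1,\frac Tm\Big\}.$$
*Moreover, if $\eta\in(0,1)$ and $m\le T^{1-\eta}/4$, then $\mathcal L(T,m,\alpha)\ge c\,\eta^5\alpha$.*

The first bound matches Proposition 2.1 up to logarithmic factors. The second has no logarithm: a sufficiently small constant relative error in the risk level already requires $T^{1-\eta}/4$ states. The instance is described in Sec. 4.1 and analyzed in Appendix A.1.

### 3.2 Reducing the Memory with a Reserve

With rewards of bounded precision, the dependence on the horizon improves quadratically. The target is still met exactly.

**Theorem 3.2.** *(a) Let $0<\epsilon\le\alpha$, let $R$ be a positive integer, and put $b=\lceil\log_2(2RT+1)\rceil$. Then $\mathcal L_R(T,m,\alpha)\le\epsilon$ for some*
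$$m\le C\,\frac{\alpha\sqrt T}{\epsilon}\;b^3\log\frac2\alpha\,\log\frac b\epsilon .$$
*(b) If $R\ge(2mT)^C$, then*
$$\mathcal L_R(T,m,\alpha)\ \ge\ \frac{c\,\alpha}{\log^{11}(2mT)}\,\min\Big\{1,\frac{\sqrt T}m\Big\}.$$

The controller rounds at random, as in approximate counting (Morris, 1978) and the categorical projection of Bellemare et al. (2017). Unbiased rounding alone is not enough, for two reasons. The function $f_t$ need not be smooth, so preserving the mean surplus does not preserve the mean risk level. Also, a single unit of overestimation can cause a failure.

**Rounding two quantities at once.** We address the first problem with the planar case of convex hull approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975). Appendix A.2 includes a proof.

**Lemma 3.3.** *For each integer $K\ge1$, every finite subset of $[0,1]^2$ lies within distance $1/K^2$ of the convex hull of at most $22K$ of its points.*

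Set
$$\delta=\frac{\epsilon}{8\alpha(b+1)},\qquad \ell=\lceil\ln(32b/\epsilon)\rceil,\qquad K=\lceil\sqrt T\rceil .$$
For each $(t,s)$, intersect the cells with the integers in $[-RT,RT]$. Consider a cell with smallest element $q$.

- Points $y$ with $y-q<4\ell$ are *exact*. All of them are kept.
- For $i=1,\dots,b$, the points with $2^{i+1}\ell\le y-q<2^{i+2}\ell$ are split into at most $2\ell$ *pieces of scale $i$*. Each piece has at most $2^i$ consecutive integers.

In a piece with smallest element $y_0$, let $\bar f_{\min}$ be the minimum of $\bar f_t(s,\cdot)$. Apply Lemma 3.3 to the points
$$\Big(e^{(y-y_0)/2^i-1},\ \frac{\bar f_t(s,y)-\bar f_{\min}}{\delta\bar f_{\min}}\Big)\in[0,1]^2,$$
and keep the selected values of $y$. Every $y$ in the piece can then be replaced by a random kept point $y'$ such that
$$\mathbb E\,e^{(y'-y)/2^i}\le1+\frac eT,\qquad \mathbb E\,\bar f_t(s,y')\le\Big(1+\frac\delta T\Big)\bar f_t(s,y).\tag{2}$$

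**Setting aside a reserve.** To address the second problem, the controller drops to the bottom of the cell whenever it meets a scale larger than all earlier ones. With high probability, the surplus it gives up covers all rounding errors at that scale and below. This happens at most $b$ times.

> **Algorithm 1: VaR Policy Execution with a Reserve**
>
> Initialize $\hat x\leftarrow\min\{-\lceil z\rceil,RT\}$ and $j\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Play an action optimal for $f_t(s_t,\hat x)$. Observe $r_t$ and $s_{t+1}$.
> 2. Set $y\leftarrow\min\{\hat x+r_t,RT\}$. If $y<-RT$, set $y\leftarrow-\infty$.
> 3. If $t=T$, or $y=-\infty$, or $y$ is exact for $(t+1,s_{t+1})$, set $\hat x\leftarrow y$.
> 4. Otherwise, let $i$ be the scale of $y$ and $q$ the smallest element of its cell. If $i>j$, set $\hat x\leftarrow q$ and $j\leftarrow i$. If $i\le j$, set $\hat x\leftarrow y'$ as in Eq. 2.

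The memory holds $j$ and the index of $\hat x$ among the kept points. The same controller handles bounded real rewards, with only polylogarithmic dependence on the accuracy of the target.

**Corollary 3.4.** *Let rewards lie in $[-1,1]$ and let $\tau\in(0,1)$. With the memory of Theorem 3.2(a) for $R=\lceil T/\tau\rceil$, some controller $\pi$ satisfies $\mathrm{VaR}^\pi_{\alpha+\epsilon}[G]\ge\max_{\pi'}\mathrm{VaR}^{\pi'}_\alpha[G]-\tau$, where $\pi'$ ranges over history-dependent policies.*

*Proof.* Apply the theorem to the rewards $\lfloor Rr_t\rfloor$. Their sum $G'$ satisfies $G-\tau\le G'/R\le G$. By Eq. 1, observing the unrounded rewards does not improve the optimum for $G'$. ∎

### 3.3 The Exact Tradeoff for Rare Events

For fixed $m$ and $T$, the effect of limited memory as $\alpha\to0$ is a change of exponent.

**Theorem 3.5.** *For every $m\ge1$,*
$$\lim_{\alpha\to0}\frac{\ln\big(\alpha+\mathcal L(T,m,\alpha)\big)}{\ln\alpha}=\frac{m}{m+T-1}.$$

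**Remark.** A Markovian policy can be guaranteed only the level $\alpha^{1/T+o(1)}$. Guaranteeing $\alpha^{1/2+o(1)}$ takes exactly $T-1$ memory states.

## 4 Hard Domains

The lower bounds use three MDPs, each with target $0$. For the first two, it suffices to work at a constant risk level.

**Lemma 4.1.** *Suppose some policy fails with probability $p\ge1/2$, and every $m$-state controller fails with probability at least $p+\Delta$, where $\Delta\ge0$. Then $\mathcal L(T,m,\alpha)\ge\alpha\Delta$. The same holds for $\mathcal L_R$ if the rewards are integers in $[-R,R]$.*

*Proof.* Let the first step end the episode with reward $0$ with probability $1-\alpha/p$. This multiplies all failure probabilities by $\alpha/p\ge\alpha$. ∎

These two domains use integers $B\ge2$ and $n\ge1$, with $W=B+1$. A *digit* is an element of $\{0,\dots,B-1\}$. The *value* of a digit vector is $v(a)=\sum_{k=0}^{n-1}W^ka_k$. Note that
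$$(B-1)\sum_{l<k}W^l\le\Big(1-\frac1B\Big)W^k.\tag{3}$$
Hence two vectors that differ at some position $\ge k$ have values at least $W^k/B$ apart.

The *standard parameters* for $m$ are $B=\lceil\log_2(4m)\rceil$ and the least $n$ with $B^n\ge4m$. They satisfy $n\le B$ and $W^n\le eB^n\le4eBm$.

### 4.1 Ledger

To defeat Algorithm 1, reserves must keep losing their value, while overestimates must still be punished. We arrange this by storing digits in the accumulated reward, at scales that increase over time. Digit $k$ has weight $W^k$ and moves to a new scale about once every $W^k$ steps.

Set
$$\rho=\frac1{6nB^2},\quad Q=4nTB,\quad \Lambda=2nTQB+1,\quad N=32\max\{W^n,BT\},$$
and let $\phi(a)=\rho\sum_k\big(a_k-\frac{B-1}2\big)$. Then $|\phi|\le1/(12B)$.

There are $n$ *registers*, each with one open *account*. The state consists of a counter $\chi$ and, for each register $k$, an exponent $E_k$, an age $g_k$ and a price $L_k$. Three operations act on register $k$.

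- **Open with digit $d_k$.** Draw a *mask* $M_k$ uniformly from $\{1,\dots,Q\}$. Set $E_k=\chi+(2T)^k$, $g_k=0$ and $L_k=M_k$. The reward is $\Lambda^{E_k}M_kd_k$.
- **Record $a_k$.** The reward is $-\Lambda^{E_k}a_k^2$. Decrease $L_k$ by $2a_k$ and increase $g_k$ by one.
- **Close with $a_k$.** The reward is $-\Lambda^{E_k}(L_ka_k+g_ka_k^2)$.

The digits $d_k$ are not part of the state. Rewards of operations in the same step are added.

At step 1, $\chi=0$ and all registers are opened with independent uniform digits. At each later step, the action is a digit vector $a$, called the *report*. An *audit* then occurs with probability $1/T$ if $t<T$, and with probability one if $t=T$.

In an audit, every account is closed with its reported digit and the episode ends. An independent lottery is won with probability
$$\frac14+\frac{v(a)+(T-1)\phi(a)}N\quad\text{if }t<T,\qquad\qquad \frac14+\frac{v(a)}N\quad\text{if }t=T.\tag{4}$$
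Losing it adds a penalty large enough to make the return negative.

If there is no audit, an *order* $\kappa\in\{0,\dots,n-1\}$ is drawn with $P[\kappa\ge k]=W^{-k}$, and $\chi$ increases by $(2T)^\kappa$. Each register $k>\kappa$ records $a_k$. Each register $k\le\kappa$ is closed with $a_k$ and opened again. Its new digit is $a_k$, except that, independently with probability $\rho$, the digit is *redrawn* uniformly.

### 4.2 Auction

Let $J=T-1$. The first $J$ steps have one state and no choice of action. At step $t\le J$, the reward is the sum, over all $k<n$ such that $W^{2k}$ divides $t-1$, of $W^k$ times an independent uniform digit. Let $S$ be the total of these rewards. Set
$$\sigma^2=2nB^2J+W^{2n},\qquad N=\lceil C_0B\sigma\rceil,$$
where $C_0$ is a large absolute constant.

At step $T$, the agent bids an integer $a$ with $|a-\mathbb ES|\le N$. The reward is $-a$ with probability $\frac14+\frac{a-\mathbb ES}{8N}$, and $-1-\max S$ otherwise. A higher bid improves the odds, but a bid above $S$ always fails.

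### 4.3 Ladder

Fix an integer $n\ge1$ and $\delta\in(0,1/2]$. A *descent* from $a\in\{1,\dots,n\}$ reaches position $a-i$ with probability $(1-\delta)\delta^i$, for $0\le i<a$. We say that this outcome has *cost* $i$. With the remaining probability $\delta^a$ there is a *crash*, which has cost $a$. A crash ends the episode with a penalty that makes the return negative. A descent at step $t$ that reaches position $j$ gives reward $j(n+1)^{t+1}$.

Step 1 is a descent from $n$. At each step $t\ge2$, the agent makes a *claim* $a\in\{1,\dots,n\}$ and receives $-a(n+1)^t$. The episode then ends with probability $1/2$. Otherwise, a descent from $a$ follows in the same step. There is only one nonterminal state per step.

## 5 Conclusion and Future Work

Up to logarithmic factors, $m$ memory states raise the risk level by $\alpha T/m$ for arbitrary rewards and by $\alpha\sqrt T/m$ for polynomially bounded integer rewards, as long as the increase is below $\alpha$. For rare events, they multiply the exponent of the risk level by exactly $m/(m+T-1)$. Near-optimality guarantees for Markovian policies, or for a fixed number of tracked quantiles, must therefore use special structure of the environment.

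**Limitations and future work.** The logarithmic factors are not optimized, and the exact power of $T$ at a fixed relative loss remains open. The ledger has quasi-polynomially many states, and its rewards have quasi-polynomially many bits. Theorem 3.2 shows that high precision is necessary for such an example, but we do not know the full tradeoff between precision and memory. Algorithm 1 assumes that $f_t$ is known, and learning it with function approximation is a separate problem.

## A Proofs

In every lower bound we take the controller to be deterministic, as Sec. 2.3 allows.

### A.1 Proof of Theorem 3.1

We use the ledger. Let $d$ be the vector of digits with which the current accounts were opened. A register is *flagged* if its open account has recorded a digit other than $d_k$.

A report is *faithful* if $a=d$ and no register is flagged. Otherwise, its *critical register* is the largest $k$ that is flagged or has $a_k\ne d_k$. The report is *low* if $a_k<d_k$ at that register, and *high* if $a_k\ge d_k$.

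**Lemma A.1.** *An audit of a high report always gives a negative return. There is a history-dependent policy whose reports are all faithful, and its return is $0$ whenever it wins the lottery.*

*Proof.* Consider an account with exponent $E$, mask $M$ and digit $d$. Suppose it records $u_1,\dots,u_g$ and is closed with $a$. Its rewards sum to $\Lambda^E$ times
$$Md-\sum_iu_i^2-\Big(M-2\sum_iu_i\Big)a-ga^2=M(d-a)-\sum_i(a-u_i)^2.\tag{5}$$
This coefficient has absolute value at most $2QB$, and there are at most $nT$ accounts.

While an account of register $k\ge1$ stays open, $\chi$ grows by at most $(T-1)(2T)^{k-1}$. Hence $E_k>\chi+(2T)^{k-1}\ge E_{k-1}$. Register $0$ is reopened at every step, so $E_0=\chi+1$. An account closed before the audit has exponent at most $\chi$, because $\chi$ grew by at least $(2T)^k$ when it was closed.

For a high report, Eq. 5 is zero above the critical register and at most $-1$ at it. All remaining accounts have smaller exponents. Since $\Lambda>2nTQB$, the return is negative.

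Given the two states and the action, the reward of a step determines $\sum_{k\le\kappa}\Lambda^{E_k}M_kd_k$, and hence the new digits. The same holds at step 1. A history-dependent policy can therefore always report $d$, which makes every coefficient zero. ∎

Let $d_k^\circ$ be the most recent digit of register $k$ that was drawn uniformly, either at step 1 or by a redraw. Let $D$ be the Hamming distance between $d$ and $d^\circ$. Fix $h\in\{1,\dots,n\}$, and let $V$ be the number of digit vectors at distance less than $h$ from a given one. Call a step *good* if the report is faithful and $D<h$.

**Lemma A.2.** *If $4mV\le B^n$, then each step $t\ge2$ is good with probability at most $1/2$, given that it is reached.*

*Proof.* Condition on reaching step $t$ and on all earlier orders. This fixes the counter, the exponents and the ages. The report is then a function $\pi(L,\mu)$ of the price vector and the memory. Extend it arbitrarily to all $L\in\{1-2TB,\dots,Q\}^n$.

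The current mask vector $M$ and the vector $d^\circ$ do not depend on the actions. They are independent and uniform.

At a faithful step, $L_k=M_k-2g_kd_k$ for all $k$. A good step therefore requires a memory value $\mu$ and a vector $u$ at distance less than $h$ from $d^\circ$ such that $\pi\big((M_k-2g_ku_k)_k,\mu\big)=u$. By a union bound, this has probability at most
$$\sum_{\mu,u}\frac V{B^n}\cdot\frac{\#\{L:\pi(L,\mu)=u\}}{Q^n}=\frac{mV}{B^n}\Big(1+\frac{2TB}Q\Big)^n\le\frac{e^{1/2}}4<\frac12.\qquad∎$$

Let $k_0$ be the largest flagged register, or $0$ if there is none. With $\lambda=1/(3B)$, define the potential
$$\Psi=\sum_{k\ge k_0}W^k\big(d_k+\lambda\,\mathbb I\{d_k\ne d^\circ_k\}\big)\in[0,W^n].$$
Let $\Psi'$ be its value after the next step. Put $\Gamma=\phi(a)+\mathbb E[\Psi'-\Psi]$, where the expectation is conditional on the past, the report and the absence of an audit.

**Lemma A.3.** *For a faithful report, $\Gamma=-\lambda\rho D$. For a low report, $\Gamma\le-1/(4B)$. In both cases, $v(a)\le\Psi$. For a high report, $\Gamma\le B$.*

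*Proof.* After a faithful report, no register is flagged and only redraws change $\Psi$. Register $k$ is redrawn with probability $\rho W^{-k}$. The mean change is then $W^k\big(\frac{B-1}2-d_k-\lambda\mathbb I\{d_k\neq d_k^\circ\}\big)$. Summing over $k$ gives $\Gamma=-\lambda\rho D$. Also, $v(a)=v(d)\le\Psi$.

Otherwise, let $k\ge k_0$ be the critical register. Let $\Psi_k\le\Psi$ be the part of $\Psi$ that comes from registers $\ge k$.

If $\kappa<k$, these registers keep their digits and $k$ becomes the largest flagged register. Thus $\Psi'=\Psi_k$.

If $\kappa\ge k$, no flag remains. Without redraws the new digit vector would be $a$. Using Eq. 3 and $\sum_{l\le k}W^l\le\frac32W^k$, we would then have
$$\Psi'-\Psi_k\le W^k\Big(a_k-d_k+1-\frac1B+\frac{3\lambda}2\Big)=W^k\Big(a_k-d_k+1-\frac1{2B}\Big).$$
A redraw of register $l$ has probability $\rho W^{-l}$ and adds at most $BW^l$. So redraws add at most $\rho nB=1/(6B)$ in expectation.

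Since $P[\kappa\ge k]=W^{-k}$ and $\phi\le1/(12B)$, we obtain
$$\Gamma\le a_k-d_k+1-\frac1{4B}.$$
This gives both bounds on $\Gamma$. For a low report, Eq. 3 also gives $v(a)\le\sum_{l\ge k}W^ld_l\le\Psi$. ∎

**Comparing success probabilities.** Let $U=\frac14+\Psi/N$ while the episode continues. After it ends, let $U$ be the indicator of success.

Consider a step $2\le t<T$. For a faithful or low report, Eq. 4 and $v(a)\le\Psi$ show that the next value $U'$ satisfies
$$\mathbb EU'\le\frac1T\Big(U+\frac{(T-1)\phi(a)}N\Big)+\Big(1-\frac1T\Big)\Big(U+\frac{\Gamma-\phi(a)}N\Big)=U+\Big(1-\frac1T\Big)\frac\Gamma N .$$
For a high report, Lemma A.1 and $N\ge32BT$ give
$$\mathbb EU'\le U-\frac1{4T}+\frac{2B}N\le U-\frac1N .$$
At step $T$, we have $\mathbb EU'\le U$ in all three cases.

Thus $U$ is a supermartingale. Since $\lambda\rho h\le1/(4B)$, it loses at least $(1-1/T)\lambda\rho h/N$ in expectation at every step $2\le t<T$ that is not good.

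For the faithful policy, $D=0$ and $v(a)=\Psi$ throughout, so $U$ is a martingale. Its success probability is the mean of $U$ after step 1. This mean is below $1/2$ and is the same for all policies.

Step $t$ is reached with probability $(1-1/T)^{t-2}$, and $(1-1/T)^{T-1}\ge1/e$. If $4mV\le B^n$, Lemma A.2 therefore shows that Lemma 4.1 applies with
$$\Delta=\frac{(T-2)\lambda\rho h}{2eN}\ \ge\ \frac{c\,h\,T}{nB^3\max\{W^n,BT\}}.\tag{6}$$

**Choosing the parameters.** For the first claim, use the standard parameters and $h=1$, so that $V=1$. Eq. 6 gives $\Delta\ge c\min\{1,T/m\}/B^5$.

For the second claim, take $B=\lceil4/\eta\rceil$, the least $n$ with $W^n\ge T$, and $h=\lceil n/B\rceil$. Then
$$V\le\sum_{i\le n/B}\binom niB^i\le B^{2n/B}\Big(1+\frac1B\Big)^n\le(eB^2)^{n/B}.$$
Since $B^n\ge W^ne^{-n/B}$ and $eB\le W^2$,
$$B^n/V\ge W^{n(1-4/B)}\ge T^{1-\eta}\ge4m .$$
Finally $W^n\le2BT$, so Eq. 6 gives $\Delta\ge c/B^5\ge c\eta^5$. ∎

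### A.2 Proof of Theorem 3.2(a)

*Proof of Lemma 3.3.* If the convex hull is a point or a segment, keep its endpoints. Otherwise, give each edge a weight equal to its length and each vertex a weight equal to its exterior angle. The total weight is at most $4+2\pi<11$.

Go around the boundary and place a mark at each multiple of $1/K$ in cumulative weight. Keep every marked vertex and both endpoints of every marked edge. This keeps at most $22K$ points.

Between consecutive kept vertices, the boundary is either one edge or a path whose length and total turning are each at most $1/K$. Such a path lies within $K^{-1}\sin(K^{-1})\le K^{-2}$ of its chord. The claim therefore holds for all vertices, and by convexity for the whole hull. ∎

We now analyze Algorithm 1. Returns are integers, so we may assume that $z$ is an integer.

**Virtual failures.** We have $f_t(s,x)=0$ for $x\ge RT$ and $f_t(s,x)=1$ for $x<-RT$. The clipping in the algorithm therefore does not change $f$. Dropping to $q$ multiplies $\bar f$ by at most $1+\delta$ and increases $j$. By Eqs. 1 and 2,
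$$(1+\delta)^{b-j_t}\,(1+\delta/T)^{1-t}\,\bar f_t(s_t,\hat x_t),\qquad t=1,\dots,T+1,$$
is a supermartingale. Hence
$$P[\hat x_{T+1}<0]+\alpha\le2\alpha e^{\delta(b+1)}\le2\alpha+\epsilon/2 .$$

**Rounding errors.** Let $Y_i$ be the sum of $y'-y$ over all random roundings at scale $i$. Applying Eq. 2 conditionally at each step gives $\mathbb Ee^{Y_i/2^i}\le(1+e/T)^T<16$. By Markov's inequality, $Y_i\le2^i\ell$ for all $i$, except with probability at most $16be^{-\ell}\le\epsilon/2$.

Suppose these inequalities hold, and let $j$ be the final scale. If $j=0$, no random rounding took place. If $j\ge1$, random roundings increased $\hat x$ by at most $\sum_{i=1}^j2^i\ell<2^{j+1}\ell$ in total, while the drop that set this value of $j$ decreased it by at least $2^{j+1}\ell$. All other modifications are downward.

In both cases, the true final surplus is at least $\hat x_{T+1}$. The failure probability is therefore at most $\alpha+\epsilon$.

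**Memory.** Each $(t,s)$ has $O(\alpha b\log(2/\alpha)/\epsilon)$ cells, each with $O(b\ell\sqrt T)$ kept points. There are $b+1$ values of $j$, and one further state represents $-\infty$. Multiplying these counts gives the stated bound. ∎

### A.3 Proof of Theorem 3.2(b)

The loss is nonincreasing in $m$, so we may assume $m\ge\sqrt T$. Use the auction with the standard parameters. Then $N=O(C_0B^3m)$, and all rewards are integers of size at most $(2mT)^C$. Let $\mathcal E=\mathbb E|a-S|$ be the controller's mean bidding error. We first prove
$$\mathcal E\ge c\sqrt J/B^8.\tag{7}$$

**Forgotten variance accumulates.** Call position $k$ *coarse* if $W^{2k}\ge J$, and *fine* otherwise. A coarse position has a single digit, drawn at step 1. A fine position has at most $2J/W^{2k}$ digits. The squared ranges of all fine terms therefore sum to at most $2nB^2J$.

Let $S_t$ be the total reward before step $t$, so that $S_T=S$. Define
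$$Z_t=\mathbb E[S_t\mid\mu_t,\text{ coarse digits}],\qquad X_t=S_t-Z_t,\qquad D_t=\mathbb EX_t^2 .$$
For $t'>t$, the difference $X_{t'}-X_t$ is a function of $\mu_t$, the coarse digits and the fine digits drawn from step $t$ onward. Given these variables, $X_t$ has mean zero. Thus
$$\mathbb E(X_{t'}-X_t)^2=D_{t'}-D_t.\tag{8}$$

Let $S'$ be a conditionally independent copy of $S$, given $\mu_T$ and the coarse digits. The bid is a function of $\mu_T$, so $\mathbb E|S-S'|\le2\mathcal E$. The coarse parts cancel in $S-S'$, and the fourth moment bound for independent sums gives $\|S-S'\|_4\le CB\sqrt{nJ}$. By Hölder's inequality and $n\le B$,
$$D_T=\tfrac12\mathbb E(S-S')^2\le\|S-S'\|_1^{2/3}\,\|S-S'\|_4^{4/3}\le CB^2J\,(\mathcal E/\sqrt J)^{2/3}.\tag{9}$$

**Decoding from the memory.** Fix $t\le J$. Let $u_k$ be the latest digit at position $k$ drawn by step $t$, and let $t_k$ be the step at which it was drawn. Then $t_{n-1}\le\dots\le t_0$ and $t-t_k<W^{2k}$.

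Give a decoder $\mu_{t+1}$ and all digits other than $u=(u_k)_k$, including future ones. Since $u$ is uniform and independent of the other digits, any decoder recovers it with probability at most $m/B^n\le1/4$. On the other hand, by Eq. 3, an estimate of $v(u)$ with error below $W^k/(2B)$ determines all $u_l$ with $l\ge k$.

Our decoder first runs the controller forward to obtain the bid. Subtracting the known terms gives an estimate of $v(u)$ with error $|a-S|$. This recovers the coarse digits if $|a-S|<\sqrt J/(2B)$.

It then treats the fine positions in decreasing order. Once $u_l$ is known for all $l>k$, so are all rewards before step $t_k$, and hence $\mu_{t_k}$. The decoder estimates $S_{t+1}-S_{t_k}$ by $Z_{t+1}-Z_{t_k}$. The only unknown part of that sum is $\sum_{l\le k}W^lu_l$. So it recovers $u_k$ if $|X_{t+1}-X_{t_k}|<W^k/(2B)$.

Markov's inequality and Eq. 8 now give
$$\frac34\le\frac{2B\mathcal E}{\sqrt J}+\sum_{k\text{ fine}}\frac{4B^2(D_{t+1}-D_{t_k})}{W^{2k}} .$$
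Average over $t=1,\dots,J$. For each $k$, a given increment $D_{i+1}-D_i\ge0$ appears for at most $W^{2k}$ values of $t$. Therefore
$$\frac34\le\frac{2B\mathcal E}{\sqrt J}+\frac{4nB^2D_T}J .$$
Together with Eq. 9, this proves Eq. 7.

**From bidding error to failure.** Compare the controller with a policy that bids $S$ whenever $|S-\mathbb ES|\le N$. On this event, an underbid reduces the success probability by $|a-S|/(8N)$. An overbid reduces it by at least $1/8\ge|a-S|/(16N)$.

By Hoeffding's inequality, the complementary event has probability $\zeta\le2e^{-2C_0^2B^2}$. On that event $|a-S|\le2|S-\mathbb ES|$, so by Cauchy–Schwarz it contributes at most $2\sigma\sqrt\zeta$ to $\mathcal E$. The two failure probabilities thus differ by at least
$$\frac{\mathcal E}{16N}-2\sqrt\zeta\ \ge\ \frac{c\sqrt T}{C_0B^{11}m}-3e^{-C_0^2B^2}.$$
Since $m\le2^B$, a large absolute $C_0$ makes the second term at most half of the first. Every policy fails with probability at least $5/8$, so Lemma 4.1 completes the proof. ∎

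### A.4 Proof of Theorem 3.5

**Upper bound.** Write $\alpha=\delta^{m+T-1}$, and define the levels $y_{t,j}=\delta^{m+T-t-j+1}$ for $1\le j\le m$. In memory state $j$, the controller acts optimally for the virtual surplus
$$\hat x=\min\{x:f_t(s_t,x)\le y_{t,j}\}.$$
It starts with $j=1$. After a step $t<T$, it moves to the least $j'$ with $f_{t+1}(s_{t+1},\hat x+r_t)\le y_{t+1,j'}$. If there is none, it continues arbitrarily; in the analysis we write $j'=m+1$ and count a failure. Until then, the true surplus is at least the virtual one.

For $j'\ge2$, Eq. 1 and Markov's inequality bound the probability of moving from $j$ to $j'$ by $y_{t,j}/y_{t+1,j'-1}=\delta^{j'-j}$. For $j'=1$, the bound $\delta^{j'-j}$ is trivial.

At step $T$, the failure probability from $j$ is at most $y_{T,j}=\delta^{m+1-j}$. By backward induction, the failure probability from $(t,j)$ is at most $(m+1)^{T-t}\delta^{m+1-j}$. Hence
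$$\alpha+\mathcal L(T,m,\alpha)\le(m+1)^{T-1}\alpha^{m/(m+T-1)}.\tag{10}$$

**Lower bound.** Fix an integer $h\ge2$, and set $H=mh$ and $n=(m+T-1)h-T$. Use the ladder with $\delta$ defined by $(n+1)^T\delta^n=\alpha$. For small $\alpha$, we have $\delta\le1/2$.

The policy that always claims its latest position fails only by crashing. Each of its crashing trajectories has total cost $n$, and there are at most $(n+1)^T$ of them. Its failure probability is thus at most $\alpha$.

Call a claim *excessive* if it is larger than the latest position. If the episode ends immediately after such a claim at step $t$, the return is at most $-(n+1)^t+n\sum_{i=0}^{t-1}(n+1)^i<0$.

We show that every $m$-state controller has a trajectory of cost less than $H$ that reaches a crash or an excessive claim. Suppose not. For $2\le t\le T+1$ and $0\le w<H$, let $p_t(w)\ge1$ be the lowest position reachable before step $t$ at total cost at most $w$. Then $p_2(w)=n-w$. Lengthening the last descent by one, which by assumption cannot cause a crash, shows that
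$$p_t(w+1)\le p_t(w)-1\qquad(w+1<H).\tag{11}$$

Fix $2\le t\le T$. For each $w$, choose a trajectory attaining $p_t(w)$, and let $a(w)\le p_t(w)$ be the next claim. The claim depends only on the memory, so grouping the values of $w$ by $a(w)$ gives at most $m$ groups.

Let $w$ belong to a group with claim $a$, smallest element $w_-$ and largest element $w_+$. Follow the trajectory chosen for $w_-$ and then descend by $w-w_-$. With Eq. 11, this gives
$$p_{t+1}(w)\le a-(w-w_-)\le p_t(w_+)-(w-w_-)\le p_t(w)-(w_+-w_-).$$
A group of size $g$ has $w_+-w_-\ge g-1$. The sum of $g(g-1)$ over the groups is at least $H^2/m-H$. Hence the average of $p_t(w)$ over $w$ falls by at least $h-1$ at each step.

After $T-1$ such steps, the average of $p_{T+1}(w)+w$ is at most $n-(T-1)(h-1)=H-1$. By Eq. 11, this quantity is smallest at $w=H-1$. So $p_{T+1}(H-1)\le0$, a contradiction.

Every controller therefore fails with probability at least $4^{-T}\delta^{H-1}$. It follows that
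$$\limsup_{\alpha\to0}\frac{\ln(\alpha+\mathcal L(T,m,\alpha))}{\ln\alpha}\le\frac{mh-1}{(m+T-1)h-T}.$$
Letting $h\to\infty$ and combining with Eq. 10 proves the theorem. ∎
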